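# Chaos and linear equivalence of weight-tied deep random features at stretched-exponential depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a deep random network of width $N$ whose layers all share one Gaussian weight matrix, $z_{t+1}=W\sigma(z_t)$. This is also the noiseless random recurrent network in discrete time. Its mean-field theory predicts Gaussian pre-activations and a positive Lyapunov exponent. The usual proofs need unexplored randomness in $W$, and $N$ layers are enough to exhaust it. First, we prove that these predictions hold at every layer up to depth $\exp(N^c)$, outside an event of probability $\exp(-N^c)$. The result covers $\sigma=g\tanh$ for every $g>1$, and no noise is added to the dynamics. Second, we prove that at such depths the network has the covariance of a linear network with the same weights and independent noise in each layer. This holds both on average over inputs and along a single trajectory.

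## 1 Introduction

Much of what is known about deep networks comes from models with random weights. A useful picture to emerge from them is that a wide non-linear layer acts, at the level of second moments, like a linear layer followed by independent noise. Schröder, Cui, Dmitriev and Loureiro [1] developed this picture for *deep random features* (dRF), which have a fixed number of independent layers. They pointed out a curious feature of it: given its weights the network is deterministic, while its linear equivalent is stochastic.

Independence of the layers makes this plausible, since each layer brings new randomness. Here we remove that supply by using the *same* matrix in every layer, and we let the depth exceed every power of the width. The network is then a deterministic dynamical system, the discrete-time version of the model of Sompolinsky, Crisanti and Sommers [6–8]. Any effective noise must be produced by chaos. Our **main contributions** are:

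- In Section 3 we prove that the mean-field description of this system holds at all depths up to $\exp(N^c)$ simultaneously. The pre-activations are Gaussian across neurons and uncorrelated across nearby layers. An infinitesimal perturbation grows by the predicted factor at every step, which identifies the top Lyapunov exponent on this time scale.
- In Section 4 we prove the equivalence with a noisy linear network at these depths, in normalised trace norm. For time averages, this is a discrete-time form of the ansatz of Shen and Hu [15], in the noiseless case.

### Related work

*Deep random features* with independent layers were analysed in [1–5]. The linear recursion for their population covariance was proposed in [1, 2]. Our matrix $\Omega^{\rm lin}$ is its fixed point when the weights are tied.

*Mean-field theory for random recurrent networks*, including the Lyapunov exponent, was derived by physics methods in [6–8]; see [18] for the full Lyapunov spectrum. Rigorous results for these and related models concern fixed time horizons [9–12]. The Gaussian conditioning method [13] has been extended to almost $N$ iterations of certain message-passing algorithms [14]. To our knowledge, no earlier result describes the noiseless chaotic $\tanh$ network beyond $N$ steps.

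*Linear equivalence of recurrent networks* was proposed in [15], following [17], and derived in [16] by a cavity argument that assumes a stationary ergodic state. We use their decomposition of the activity into a linear part and a residual.

*Non-uniformly hyperbolic maps* are known to have positive exponents in special families, by parameter exclusion [19, 20], or after adding small noise [23]. We borrow the idea of excluding bad parameters step by step, the use of standard curves [21], and Yomdin's observation [22] that high derivatives contract under rescaling. The new ingredient is a random matrix bound on the number of exclusions.

## 2 Setting & preliminaries

Let $W\in\mathbb R^{N\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries. The pre-activations and post-activations are
$$z_{t+1}=F(z_t):=W\sigma(z_t),\qquad h_t:=\sigma(z_t),\tag{1}$$
with $\sigma$ applied entrywise. Write $V(v):=\mathbf E\,\sigma(\sqrt v\,\xi)^2$, where $\xi\sim\mathcal N(0,1)$.

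**Assumption 2.1.** The activation $\sigma$ is odd and bounded, with bounded derivatives of every order. The map $V$ has a fixed point $r>0$ with $|V'(r)|<1$. The input $z_0\sim\mathcal N(0,rI_N)$ is independent of $W$.

This covers $\sigma=g\tanh$ for every $g>1$. Indeed, $V(v)/v$ decreases from $g^2$ to $0$, and $0<x\sigma'(x)<\sigma(x)$ for $x>0$ gives $0<V'(r)<1$. Define
$$\kappa_1:=\mathbf E\,\sigma'(\sqrt r\xi),\qquad \kappa_*^2:=r(1-\kappa_1^2),\qquad \chi:=\mathbf E\,\sigma'(\sqrt r\xi)^2 .$$
If $a_i$ are the normalised Hermite coefficients of $\sigma(\sqrt r\,\cdot)/\sqrt r$, then $\kappa_1=a_1$, $\sum a_i^2=1$ and $\chi=\sum ia_i^2$. Since $\sigma$ is not linear, $|\kappa_1|<1<\chi$.

### 2.1 Background on Gaussian conditioning

A *procedure* is a deterministic rule that chooses $n\le N$ vectors, called queries, each as a function of the images under $W$ of the earlier ones. Gram–Schmidt turns them into orthogonal vectors $e_1,\dots,e_n$ of length $\sqrt N$. If a query lies in the span of its predecessors, we pick a new direction by a fixed rule. The matrix
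$$G=(We_1,\dots,We_n)\tag{2}$$
then has i.i.d. standard Gaussian entries [13]. This describes (1) at small depth. It says nothing once the queries span $\mathbb R^N$, because the trajectory then determines $W$.

### 2.2 Notation

- We write $\langle x,y\rangle:=x^\top y/N$ and $\|x\|_N^2:=\langle x,x\rangle$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the sum of singular values.
- The *empirical law* of $y_1,\dots,y_l\in\mathbb R^N$ is the uniform measure on the rows of $(y_1,\dots,y_l)$. Distances between laws are 2-Wasserstein distances.
- Constants $c,C$ depend only on $\sigma$ and on parameters declared fixed, and $N$ is large. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le C(\log N)^CY$.
- The depth horizon is $T:=\exp(N^{1/2000})$. No exponent has been optimised.

## 3 Mean-field theory at stretched-exponential depth

Let $\dot z_0\sim\mathcal N(0,I_N)$ be independent of $(W,z_0)$, and let $\dot z_t:=DF^t(z_0)\dot z_0$ be the propagated perturbation.

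**Theorem 3.1 (Persistence of chaos).** *Under Assumption 2.1, with probability at least $1-1/T$, the following hold for all $t\le T$.*

1. *For $1\le i\le\min(t,\log^2N)$, the empirical law of $(z_t,z_{t-i})$ is within $N^{-1/100}$ of $\mathcal N(0,rI_2)$.*
2. $\big|\,\|\dot z_{t+1}\|/\|\dot z_t\|-\sqrt\chi\,\big|\le N^{-1/100}$.

**Corollary 3.2 (Lyapunov exponent).** *With probability at least $1-2/T$, for all $N\le t\le T$,*
$$\frac1t\log\|DF^t(z_0)\|=\frac12\log\chi+O(N^{-1/100}).$$

*Proof.* The top right singular vector of $DF^t(z_0)$ is independent of $\dot z_0$. Outside probability $Te^{-\sqrt N}$, their inner product exceeds $e^{-\sqrt N}$ in modulus for all $t\le T$. Then $\|\dot z_t\|/\|\dot z_0\|\le\|DF^t(z_0)\|\le e^{\sqrt N}\|\dot z_t\|$, and Theorem 3.1 applies. ∎

Theorem 3.1 is proved in Apps. A–C. The idea is to follow a short arc of inputs. Let $k$ be a small power of $N$.

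As long as the arc expands at the predicted rate, each tiny piece of its image is very close to a polynomial curve. The next $O(k)$ layers of that piece can then be computed from $W$ and $O(kN)$ bits, *however deep in the network the piece lies*. A union bound over these descriptions shows that $W$ acts on trajectories from the piece like a Gaussian matrix, up to an error of squared Hilbert–Schmidt norm $O(k)$.

Such an error can ruin any one trajectory, but it cannot ruin many well-conditioned ones. Proposition C.2 shows that trajectories which have separated pairwise do become jointly well conditioned. Failures are therefore confined to polynomially many clusters, each of relative length $e^{-ck}$. We remove these clusters and continue.

## 4 Equivalence with a noisy linear network

The linear network associated with (1) is
$$h^{\rm lin}_{t+1}=\kappa_1Wh^{\rm lin}_t+\kappa_*\xi_{t+1},\qquad \xi_t\sim\mathcal N(0,I_N)\text{ i.i.d.}$$
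It is stable with high probability (Lemma A.1), and its stationary covariance is
$$\Omega^{\rm lin}=\kappa_1^2\,W\Omega^{\rm lin}W^\top+\kappa_*^2I=\kappa_*^2\sum_{i\ge0}\kappa_1^{2i}W^i(W^i)^\top .$$

**Theorem 4.1 (Linear equivalence).** *Under Assumption 2.1, fix a lag $l\ge0$. In probability,*
$$\max_{N^{1/100}\le t\le T}\ \frac1N\Big\|\mathbf E[h_th_{t-l}^\top\mid W]-(\kappa_1W)^l\Omega^{\rm lin}\Big\|_1\to0 .$$
*Moreover, for any sequence $n=n(N)$ with $N^{11/10}\le n\le T$, in probability over $W$ and a single input,*
$$\frac1N\Big\|\frac1n\sum_{t=l}^{n}h_th_{t-l}^\top-(\kappa_1W)^l\Omega^{\rm lin}\Big\|_1\to0 .$$

The proof is in App. D. The resolvent identity gives the following consequence.

**Corollary 4.2 (Deterministic equivalent).** *Let $\Omega$ be either covariance in Theorem 4.1 with $l=0$. For fixed $z\in\mathbb C\setminus\mathbb R_+$, in probability,*
$$\sup_{\|M\|\le1}\frac1N\Big|\operatorname{tr}M\big[(\Omega-z)^{-1}-(\Omega^{\rm lin}-z)^{-1}\big]\Big|\to0 .$$

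**Remark 4.3.** The two networks have opposite stability properties. Perturbations of (1) grow by $\sqrt\chi>1$ per layer, while those of the linear network decay. The sensitivity of the first system supplies the noise of the second.

## 5 Conclusion

A single Gaussian matrix, iterated without noise, follows its mean-field theory and has the covariance of a noisy linear network for $\exp(N^c)$ steps. We make no claim about $t\to\infty$ at fixed $N$. The trace norm in Theorem 4.1 does not control outlying eigenvalues, so the $O(1)$ Frobenius error predicted in [1, 16] is not established here. Continuous time, other input laws and activations that are not odd are also not covered.

## References

[1] D. Schröder, H. Cui, D. Dmitriev, B. Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401.

[2] H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.

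[3] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.

[4] D. Bosch, A. Panahi, B. Hassibi. Precise asymptotic analysis of deep random feature models. arXiv:2302.06210.

[5] D. Schröder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999.

[6] H. Sompolinsky, A. Crisanti, H.-J. Sommers. Chaos in random neural networks. Phys. Rev. Lett. 61, 1988.

[7] L. Molgedey, J. Schuchhardt, H. G. Schuster. Suppressing chaos in neural networks by noise. Phys. Rev. Lett. 69, 1992.

[8] B. Cessac. Increase in complexity in random neural networks. J. Physique I 5, 1995.

[9] G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. Probab. Theory Relat. Fields 102, 1995.

[10] O. Moynot, M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. Probab. Theory Relat. Fields 123, 2002.

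[11] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[12] M. Arnese, K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234.

[13] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys. 325, 2014.

[14] G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.

[15] X. Shen, Y. Hu. Covariance spectrum in nonlinear recurrent neural networks. arXiv:2508.05288.

[16] D. G. Clark. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.

[17] D. G. Clark, L. F. Abbott, A. Litwin-Kumar. Dimension of activity in random neural networks. Phys. Rev. Lett. 131, 2023.

[18] D. G. Clark. Lyapunov spectrum of random neural networks. arXiv:2610.12426.

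[19] M. Jakobson. Absolutely continuous invariant measures for one-parameter families of one-dimensional maps. Comm. Math. Phys. 81, 1981.

[20] M. Benedicks, L. Carleson. The dynamics of the Hénon map. Ann. of Math. 133, 1991.

[21] D. Dolgopyat. Limit theorems for partially hyperbolic systems. Trans. Amer. Math. Soc. 356, 2004.

[22] Y. Yomdin. Volume growth and entropy. Israel J. Math. 57, 1987.

[23] A. Blumenthal, J. Xue, L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. Ann. of Math. 185, 2017.

[24] Z. D. Bai, Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. Probab. Theory Relat. Fields 73, 1986.

[25] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Relat. Fields 162, 2015.

## A Properties of the weight matrix

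Replacing $\sigma$ by $\sigma(\sqrt r\,\cdot)/\sqrt r$, we assume $r=1$. Put
$$\lambda:=\sqrt\chi,\qquad A:=\kappa_1W,\qquad \rho(x):=\sigma(x)-\kappa_1x,$$
so that $h_t=Ah_{t-1}+\rho(z_t)$.

When $\|W\|\le3$, each derivative of $F$ is a bounded multilinear map on Euclidean $\mathbb R^N$, uniformly in $N$. Let $\Lambda\ge2$ bound the first two derivatives, and fix an integer $q$ with $\lambda^{q-1}\ge\Lambda^{12}$. Lemma C.1 fixes three further constants $M_0,j,d_0$. Let $k\sim N^{1/1000}$ be a multiple of $j$, and set
$$\varepsilon:=k^{-12},\qquad R_0:=k^{100},\qquad L:=\lceil\log^2N\rceil .$$

**Lemma A.1.** *There is $\omega<1$ such that, with probability at least $1-e^{-\sqrt N}$, we have $\|W\|\le3$ and*
$$\|A^i\|\le C\omega^i,\qquad \|1_SWA^i1_{S'}\|\le C\omega^ie^{-c\sqrt{\log N}}$$
*for all $i\ge0$ and all coordinate projections with $|S|,|S'|\le N/k^2$.*

*Proof.* By [24], $\limsup_N\|W^i\|\le i+1$ almost surely for fixed $i$. So for some fixed $i_0$ the median of $\|A^{i_0}\|$ is below $1/4$. The map $W\mapsto W^i$ is $i3^{i-1}$-Lipschitz on $\{\|W\|\le3\}$. Gaussian concentration, applied to a Lipschitz extension, gives $\|W\|\le3$ and $\|A^{i_0}\|\le1/2$ outside probability $e^{-cN}$. Hence $\|A^i\|\le C\omega^{2i}$, which also gives the second bound for $i\ge\sqrt{\log N}$.

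Now let $1\le l\le\sqrt{\log N}+1$ and let $x,y$ be unit vectors. Orthogonal invariance gives $\mathbf E\,x^\top W^ly=x^\top y\,\mathbf E\operatorname{tr}W^l/N$. Each Wick pairing leaves at most $l/2$ free indices, so $|\mathbf E\operatorname{tr}W^l|\le l^l=N^{o(1)}$. The Poincaré inequality bounds the variance of $x^\top W^ly$ by $N^{-1+o(1)}$. Therefore, on $\{\|W\|\le3\}$, we have $|x^\top W^ly|\le k^{-1/2}$ outside probability $\exp(-N^{1-o(1)}/k)$. Take a union bound over $1/4$-nets of the sparse unit vectors, which have $\exp(CN\log N/k^2)$ elements. ∎

Let $\mathcal G_n$ be the set of $N\times n$ matrices $G$ with the following properties.

- **(G1)** If $n\le N^{1/9}$, then for all $c_1,\dots,c_4$ in the unit ball of $\mathbb R^n$, the empirical law of $Gc_1,\dots,Gc_4$ is within $N^{-1/6}$ of $\mathcal N(0,(c_a^\top c_b))$.
- **(G2)** For every unit vector $c$, we have $\|(|Gc|-\log N)_+\|\le\sqrt n\log N$, with the modulus and positive part taken entrywise.

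Let $G$ be standard Gaussian. For fixed $c_a$, the distance in (G1) has mean $\tilde O(N^{-1/4})$ by [25, Theorem 1], and it is $2N^{-1/2}$-Lipschitz in $G$. Concentration and a net of size $N^{Cn}$ show that (G1) fails with probability at most $\exp(-cN^{2/3})$. The quantity in (G2) is $1$-Lipschitz with mean $o(1)$, so the same argument shows that (G2) fails with probability $o(1)$.

**Lemma A.2.** *Fix a deterministic collection of at most $e^{BN}$ procedures, where $B\ge1$. With probability at least $1-e^{-N}$, each of them admits a decomposition $W=\Gamma+D$ on the span of its $e_i$ such that*
$$(\Gamma e_1,\dots,\Gamma e_n)\in\mathcal G_n,\qquad \|D\|_{\rm HS}^2:=\sum_i\|De_i\|_N^2\le4B .$$

*Proof.* The set $\mathcal G_n$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, the matrix (2) is within Frobenius distance $\sqrt{4BN}$ of it outside probability $e^{-2BN}$. Take a union bound. ∎

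We extend $\Gamma$ and $D$ by zero on the orthogonal complement of the span.

## B Typical trajectories

Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and consider the arc
$$z_0(\theta)=\cos(2d_0\theta/\sqrt N)\,\zeta+\sin(2d_0\theta/\sqrt N)\,\zeta',\qquad\theta\in[0,1].$$
For each $\theta$, the point and its suitably rescaled tangent have the law of $(z_0,\dot z_0)$. We may therefore prove the theorems with $\theta$ uniform on $[0,1]$.

For a *pair* $(\theta,\theta')$, write $z_t=z_t(\theta)$ and
$$\delta_t=\|z_t(\theta)-z_t(\theta')\|_N,\qquad w_t=\frac{z_t(\theta)-z_t(\theta')}{\delta_t},\qquad u_t=\sigma_{\delta_t}(z_t,w_t),$$
where
$$f_\delta(x,y):=y\int_0^1f'(x-s\delta y)\,ds=\frac{f(x)-f(x-\delta y)}\delta .$$
If $\theta=\theta'$, then $\delta_t=0$ and $w_t$ is the normalised tangent. In both cases $w_{t+1}=Wu_t/\|Wu_t\|_N$ and $\delta_{t+1}=\|Wu_t\|_N\delta_t$.

Let $f$ be one of $\sigma,\rho,\sigma_\delta,\rho_\delta$ with $\delta\le3$, or a first partial derivative of one of them. Its derivatives of any fixed positive order are $O(1+|y|)$. Changing first $y$ and then $x$ gives
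$$|f(g')-f(g)|\lesssim|g'-g|+|g|1\{|g|>\log N\},\qquad g,g'\in\mathbb R^2.\tag{3}$$
Suppose an empirical law is within $\epsilon\in[1/N,1]$ of a centred Gaussian with bounded covariance. By (3), the empirical mean of a product of two such functions is within $\tilde O(\epsilon)$ of its Gaussian expectation. By Gaussian integration by parts, these expectations have bounded derivatives in the covariance, including at degenerate covariances.

**Definition.** Two pairs, together called a *quadruple*, are *typical at time $t$* if the following holds. For any four vectors $y_1,\dots,y_4$ among the $u_t$ and the $h_{t-i}$, $0\le i\le\min(t,L)$, of the two pairs, the empirical law of $Wy_1,\dots,Wy_4$ is within $\varepsilon$ of $\mathcal N(0,(\langle y_a,y_b\rangle))$. A set $\mathcal A\subset[0,1]$ is *$t$-good* if all quadruples from $\mathcal A$ are typical at all times before $t$.

We also use the *initial event*. It requires that $(\zeta,\zeta')$ satisfy (G1), and that for all $\theta$ and $1\le i\le L$ the empirical law of $(z_i,z_0)$ be within $\varepsilon$ of a centred Gaussian with diagonal covariance.

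**Lemma B.1 (Mean-field recursions).** *On the initial event, let $\mathcal A$ be $t$-good. The following hold for pairs from $\mathcal A$ and $s\le t$, with constants independent of $s$ and $t$.*

*(a) We have $\|z_s\|_N^2=1+\tilde O(\varepsilon)$, $\langle z_s,w_s\rangle=\delta_s/2+\tilde O(\varepsilon)$ and $\delta_s^2\le2+\tilde O(\varepsilon)$. Also $\langle z_s,z_{s-i}\rangle=\tilde O(\varepsilon)$ for $1\le i\le\min(s,L)$.*

*(b) If $s<t$, then $\|Wu_s\|_N\ge1-\tilde O(\varepsilon)$ and $\|Wu_s\|_N=\lambda+\tilde O(\varepsilon+\delta_s^2)$.*

*(c) Take two pairs. Suppose that each of the four $\|\cdot\|_N$-distances between a point of one and a point of the other has reached $1/N$ by time $s-2L$. Then all inner products between $(z_s,w_s)$ of one pair and $(z_s,w_s)$ of the other are $\tilde O(\varepsilon)$.*

*Proof.* Let $K(v,v',c)=\mathbf E\,\sigma(Z)\sigma(Z')$ for centred Gaussians with variances $v,v'$ and covariance $c$. Put $K(c)=K(1,1,c)=\sum a_i^2c^i$ and $\chi(c)=(1-K(c))/(1-c)$, with $\chi(1)=\chi$. Set
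$$v_s=\|z_s\|_N^2,\qquad b_s=2\langle z_s,w_s\rangle-\delta_s,\qquad c_s=1-\delta_s^2/2 .$$
The second point of the pair has squared norm $v_s-\delta_sb_s$.

We induct on $s$. Typicality at time $s-1$, or the initial event, lets us evaluate inner products of the $h$'s and $u$'s as Gaussian expectations. Typicality at time $s$ shows that $W$ preserves these inner products up to $O(\varepsilon)$. Hence, for some $\bar v$ between $v_s$ and $v_s-\delta_sb_s$,
$$\begin{aligned}
v_{s+1}&=V(v_s)+\tilde O(\varepsilon),\\
\|Wu_s\|_N\,b_{s+1}&=V'(\bar v)\,b_s+\tilde O(\varepsilon),\\
\|Wu_s\|_N^2&=\chi(c_s)+\tilde O(\varepsilon+|v_s-1|+|b_s|),\\
\langle z_{s+1},z_{s+1-i}\rangle&=K(v_s,v_{s-i},\langle z_s,z_{s-i}\rangle)+\tilde O(\varepsilon).
\end{aligned}$$
The first and last recursions contract, because $|V'(1)|<1$ and $K'(0)=\kappa_1^2<1$. The second contracts as long as $\|Wu_s\|_N\ge1-o(1)$. The third then gives
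$$c_{s+1}=K(c_s)+(1-c_s)\tilde O(\varepsilon).$$

The function $K$ is odd and strictly convex on $[0,1]$, with $K(1)=1$. Thus $\chi(c)\ge1$ on $[0,1]$, and $\chi(c)\ge\chi(1/2)>1$ on $[1/2,1]$. For $|c|\le1/2$ we have $|K(c)|\le2K(1/2)|c|$, with $2K(1/2)<1$. It follows that $c_s\ge-\tilde O(\varepsilon)$ at all times. This closes the induction and proves (a) and (b). It also shows that once $\delta_s\ge1/N$, we have $c_s=\tilde O(\varepsilon)$ permanently after $O(\log N)$ further steps.

For (c), mark the second pair with hats. From time $s-L$ on, the four cross inner products of the points are $\tilde O(\varepsilon)$. Up to $\tilde O(\varepsilon)$, the number $\langle u,\hat u\rangle$ is the mixed difference of $K(v,v',c)$ over these four points, divided by $\delta\hat\delta$. Interpolate the arguments bilinearly.

Along the interpolation, $\partial_cK=\kappa_1^2+\tilde O(\varepsilon)$ and $\partial_c^2K=\tilde O(\varepsilon)$. The increments of $v$ and $v'$ are $\tilde O(\varepsilon\delta)$ and $\tilde O(\varepsilon\hat\delta)$. The increments of $c$ are $O(\delta)$ and $O(\hat\delta)$, and its mixed increment is $\delta\hat\delta\langle w,\hat w\rangle$. Therefore
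$$\langle u,\hat u\rangle=\kappa_1^2\langle w,\hat w\rangle+\tilde O(\varepsilon),\qquad\text{and likewise}\qquad\langle u,\hat h\rangle=\kappa_1^2\langle w,\hat z\rangle+\tilde O(\varepsilon).$$
The case of vanishing $\delta$ or $\hat\delta$ follows by continuity. By (b), these recursions contract to $\tilde O(\varepsilon)$ within $L$ steps. ∎

**Lemma B.2 (Short descriptions).** *There is a deterministic collection of at most $e^{BN}$ procedures, with $B=Ck$, that has the following property.*

*Assume $\|W\|\le3$ and the initial event. Take at most $N/10k$ pairs from a $t$-good set, and let $t_0\le t<t_0+5k$. Suppose all their vectors $z_{t_0},w_{t_0}$ are within $N\Lambda^{-12k}$ of linear combinations of $q$ common vectors, where the norms of these vectors and the coefficients are at most $N$. Then a procedure in the collection treats the pairs one after another, in blocks of at most $10k$ queries. Its queries approximate every $h_s$, and after rescaling every $u_s$, within $N^{-10}$ for $t_0\le s\le t$.*

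*Proof.* Round the entries of the $q$ vectors, the coefficients and the numbers $\delta_{t_0}$ to multiples of $\Lambda^{-12k}$. There are at most $e^{CkN}$ outcomes. For each pair, iterate
$$(z,w)\mapsto(W\sigma(z),W\sigma_\delta(z,w))$$
from the rounded data, keeping $\delta$ fixed. After $i$ steps the result is $\big(F^i(z),\int_0^1DF^i(z-s\delta w)w\,ds\big)$. This is $N^C\Lambda^{2i}$-Lipschitz in the data, so the errors are at most $N^C\Lambda^{-2k}$. Exact data would produce the queries $h_s$ and $u_s\prod_{t_0\le s'<s}\|Wu_{s'}\|_N$. The product is at least $1/2$ by Lemma B.1(b). ∎

Errors of size $N^{-10}$ are negligible in every estimate below, and we suppress them.

**Lemma B.3 (The first layers).** *With probability at least $1-e^{-\sqrt N}$, the initial event holds and $[0,1]$ is $5k$-good.*

*Proof.* Apply the preceding construction at $t_0=0$ to two pairs, using $\zeta,\zeta'$ without rounding. Given $\zeta,\zeta'$, there are only $e^{Ck}$ procedures. For each of them, $(\zeta,\zeta',G)$ is standard Gaussian. All these matrices satisfy (G1) outside probability $\exp(Ck-cN^{2/3})$. This gives the initial event, and typicality follows by induction on $t<5k$. ∎

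From now on we work on the events of Lemmas A.1, A.2 and B.3, with the collection of Lemma B.2.

## C Proof of Theorem 3.1

### C.1 Standard intervals

A dyadic interval $I$ is *standard at time $t$* if the curve $\gamma(x)=z_t(\inf I+x|I|)$, $x\in[0,1]$, satisfies
$$d_0\le\|\gamma'\|\le4d_0,\qquad\|\gamma^{(i)}\|\le d_0/10\quad(2\le i\le q).$$
Its chords then have length between $0.9d_0|x-x'|$ and $4d_0|x-x'|$. The interval $[0,1]$ is standard at time $0$.

**Lemma C.1.** *The constants $M_0,j,d_0$ can be chosen so that the following holds. Let $I$ be standard at time $t$, and let $I'\subset I$ be dyadic, of relative length $b\in[M_0\lambda^{-j},2M_0\lambda^{-j})$. If $\mathcal A\subset I'$ is $(t+j)$-good and $|\mathcal A|\ge|I'|/2$, then $\mathcal A$ is covered by disjoint dyadic subintervals of $I'$ that are standard at time $t+j$.*

*Proof.* We choose $M_0$ to be a large power of $2$, then $j$ large, then $d_0$ small. Let $\tilde\gamma$ be $z_{t+j}$ on $I'$, rescaled to $[0,1]$. By the chain rule,
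$$\|\tilde\gamma^{(q)}\|\le b^q(\Lambda^jd_0+C_{j,q}d_0^2)\le d_0,$$
since $\lambda^q>\Lambda$.

By Lemma B.1(b), chords and tangents at points of $\mathcal A$ are stretched by $\lambda^j(1+o(1))$. So the speed of $\tilde\gamma$ at these points, and its difference quotients between them, have norms in $[M_0d_0/2,10M_0d_0]$. The rescaled set $\mathcal A$ contains $q$ points at mutual distance at least $1/4q$. Lagrange interpolation at these points gives
$$\|\tilde\gamma^{(i)}\|\le C_qM_0d_0\qquad\text{on }[0,1],\quad1\le i\le q .$$

Cut $I'$ into pieces of relative length $4/M_0$, and keep those that meet $\mathcal A$. After rescaling, their derivatives of orders $2,\dots,q$ are at most $16C_qd_0/M_0\le d_0/10$. The speed at a point of $\mathcal A$ lies in $[2d_0,40d_0]$. At most four further halvings bring it into $[3d_0/2,3d_0)$. The resulting intervals are standard. ∎

### C.2 The construction

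We build decreasing sets $\Theta_t\subset[0,1]$. For multiples $t$ of $j$, we also build nested collections $\mathcal P_t$ of disjoint intervals that are standard at time $t$ and cover $\Theta_t$. Start with $\Theta_0=[0,1]$ and $\mathcal P_0=\{[0,1]\}$.

For $t<5k$, the only *family at time $t$* is $[0,1]$. For $t\ge5k$, let $t_0$ be the largest multiple of $j$ with $t_0\le t-4k$. The families at time $t$ are then the members of $\mathcal P_{t_0+k}$. Families are nested in time. We maintain the invariant
$$\Theta_t\cap J\text{ is $t$-good for every family $J$ at time $t$.}\tag{4}$$

The passage from $t$ to $t+1$ has two steps.

- *Exclusion.* From each family $J$ we remove measure at most $8R_0\lambda^{-k}|J|$, so that all remaining quadruples in $J$ are typical at time $t$. For $t<5k$ nothing needs removing. For $t\ge5k$ this is Proposition C.3.
- *Refinement.* If $j$ divides $t+1$, we cut each $I\in\mathcal P_{t+1-j}$ into the intervals $I'$ of Lemma C.1. We discard those in which less than half of the measure remains. Applying the lemma to the others gives $\mathcal P_{t+1}$.

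Fix $t\ge5k$ and a family $J$ that meets $\Theta_t$, and assume (4). We record two consequences.

First, let $I\in\mathcal P_{t_0}$ contain $J$. The tangent at a point of $\Theta_t\cap J$ grows by $\lambda^k(1+o(1))$ in $k$ steps. Comparing speeds gives $|J|\le5\lambda^{-k}|I|$. On $J$, the curve $\gamma$ of $I$ is therefore within $C\lambda^{-(q-1)k}\le C\Lambda^{-12k}$, in $C^1$ norm, of a Taylor polynomial of degree $q-1$. Normalising chords costs a factor $C\sqrt N$. Thus *Lemma B.2 applies to pairs from $\Theta_t\cap J$*, with the Taylor coefficients as the common vectors.

Second, call $\theta,\theta'\in\Theta_t\cap J$ *unrelated* if $|\theta-\theta'|\ge\lambda^{-k}|J|$. Their Euclidean distance at time $t_0+k$ is then at least $0.9d_0\lambda^{-k}$. By Lemma B.1(b), their normalised distance reaches $1/N$ by time $t_0+2k$. Two tuples are unrelated if each point of one is unrelated to each point of the other. Thus *Lemma B.1(c) applies to unrelated pairs from time $t_0+2k+2L$ on*.

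### C.3 From pairwise to joint orthogonality

In this subsection, a matrix with columns in $\mathbb R^N$ is viewed as a map into $(\mathbb R^N,\langle\cdot,\cdot\rangle)$, and its norms are taken accordingly. Let $\|Y\|_\star$ be the $\ell^2$ norm of its $k^2$ largest singular values. This is a unitarily invariant norm, and
$$\|Y\|\le\|Y\|_\star\le\min(k\|Y\|,\|Y\|_{\rm HS}).$$

**Proposition C.2.** *Take $R\le R_0$ mutually unrelated pairs from $\Theta_t\cap J$, and let $Y_s$ have their $2R$ vectors $h_s,u_s$ as columns. Then $\|Y_s\|\le k^{12}$ for $t_0+3k\le s\le t$.*

Pairwise orthogonality alone would give only about $\sqrt{R\varepsilon}$. The point is that the bound does not depend on $R$.

*Proof.* Relabel the last $L+1$ times up to the given one as $0,\dots,L$. For $s<L$, put $X_s=Y_s\Delta_s$, where the diagonal matrix $\Delta_s$ divides each $u_s$ by $\|Wu_s\|_N$. Then $\|\Delta_s\|\le1+\tilde O(\varepsilon)$, and
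$$Y_{s+1}=AX_s+\Phi(WX_s),\tag{5}$$
where $\Phi$ maps the two columns $(z,w)$ of each pair to $(\rho(z),\rho_{\delta_{s+1}}(z,w))$.

By typicality and Lemma B.1, the Gram matrix of $X_s$ is entrywise within $\tilde O(\varepsilon)$ of a block diagonal matrix. Its blocks are
$$\begin{pmatrix}1&\delta/2\\ \delta/2&1\end{pmatrix},\qquad\delta=\delta_{s+1}.\tag{6}$$
Under the Gaussian law with covariance (6), both $z$ and $z-\delta w$ are standard. Since $\mathbf E\rho'(\xi)=0$, the gradient of $\Phi$ has mean zero under this law.

Let $\alpha_s=\|Y_s\|_\star$. We claim that there is a set $S$, depending on $s$, with $|S|\le N/k^2$ and
$$\Phi(WX_s)=E_s+1_S\Xi_s,\qquad\|E_s\|_\star\lesssim k^{-1/2}\alpha_s+k^{11},\qquad\|\Xi_s\|_\star\lesssim\beta_s:=\|1_SWX_s\|_\star.\tag{7}$$

*Step 1: splitting the spectrum.* Write $X_s=P+Q$, where $P$ keeps the $k^2$ largest singular values. Then $\|P\|_{\rm HS}\le2\alpha_s$ and $\|Q\|\le2\alpha_s/k$. Lemmas B.2 and A.2 apply, with fewer than $N^{1/9}$ queries, and give
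$$WX_s=\Gamma Q+WP+DQ,\qquad\|DQ\|_{\rm HS}\lesssim k^{-1/2}\alpha_s .$$

*Step 2: removing heavy pairs.* Put $\eta=k^{-10}$. Suppose $m$ columns of $P$, from distinct pairs, have squared norm above $\eta$. Cauchy–Schwarz against the Gram matrix of the corresponding columns of $X_s$ gives
$$m\eta\le k\big(C\sqrt m+m\tilde O(\varepsilon)\big),$$
so $m\le Ck^{22}$. Their pairs contribute $O(k^{11})$ to $\|E_s\|_\star$, and we omit them from Steps 3 and 4.

For the other pairs, the Gram matrix of $Q$ is entrywise within $2\eta$ of the block diagonal matrix. Let $(g_a)$ be jointly Gaussian vectors in $\mathbb R^2$, one per pair, with this Gram matrix as covariance. Then $\mathbf E\nabla\Phi(g_a)=O(\eta)$. By (G1) and (3), Gram matrices of our functions applied to $\Gamma Q$ agree with their Gaussian expectations up to $\tilde O(RN^{-1/6})\le1$ in operator norm.

*Step 3: the Gaussian part.* The function $\Phi$ is odd, so it and its second derivatives have mean zero. Let $C_{ab}=\mathbf E\,g_ag_b^\top$. Gaussian interpolation gives, for $a\ne b$,
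$$\mathbf E\,\Phi(g_a)\Phi(g_b)^\top=\mathbf E\nabla\Phi(g_a)\,C_{ab}\,\mathbf E\nabla\Phi(g_b)^\top+O(\|C_{ab}\|^3).$$
Moreover $\sum_{b\ne a}\|C_{ab}\|^3\le C\eta\sum_b\|C_{ab}\|^2\le C\eta\|Q\|^2$. Hence
$$\|\Phi(\Gamma Q)\|\lesssim1+\sqrt\eta\,\|Q\|,\qquad\|\Phi(\Gamma Q)\|_\star\lesssim k+\sqrt\eta\,\alpha_s .$$

Next let $f_a$ be a first partial derivative of $\Phi$ for pair $a$, with its Gaussian mean subtracted. The Poincaré inequality gives $\operatorname{Var}\sum_ac_af_a(g_a)\le C\|Q\|^2\|c\|^2$. So the matrix obtained by applying the $f_a$ to $\Gamma Q$ has norm $\lesssim1+\alpha_s/k$.

*Step 4: the low-rank part.* Choose $\varphi_1,\dots,\varphi_{k^2}$, orthonormal for $\langle\cdot,\cdot\rangle$, whose span contains the range of $WP$. Set
$$S=\Big\{i:\sum_l\varphi_l(i)^2>k^4\Big\},$$
so that $|S|\le N/k^2$. Each retained column of $WP$ has coefficients at most $3\sqrt\eta$ in this basis. Its entries off $S$ are therefore at most $3k^{-3}$.

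Compare $\Phi(WX_s)$ with $\Phi(\Gamma Q)$ entry by entry, using (3) on $S$ and Taylor's formula off $S$.

- Entries of $\Gamma Q$ above $\frac12\log N$ contribute $\tilde O(\sqrt RN^{-1/6})\le1$ in Hilbert–Schmidt norm, by (G1).
- The perturbation $DQ$ contributes $\lesssim k^{-1/2}\alpha_s$.
- On $S$, the perturbation $WP$ contributes $\lesssim\|1_SWP\|_{\rm HS}\le\beta_s$. This is the term $1_S\Xi_s$.
- Off $S$, the quadratic term in $WP$ contributes $\lesssim k^{-3}\alpha_s$. The mean of $\nabla\Phi$ in the linear term contributes $O(\eta\alpha_s)$.
- The rest of the linear term is a sum of $O(k^2)$ matrices. Each is a centred derivative matrix from Step 3, multiplied on the left by $\operatorname{diag}(1_{S^c}\varphi_l)$ and on the right by a diagonal matrix of norm at most $3\sqrt\eta$. Its total $\star$-norm is $\lesssim k\cdot k^2\cdot k^2\sqrt\eta\,(1+\alpha_s/k)=1+\alpha_s/k$.

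This proves (7).

*Step 5: iteration.* Iterate (5) and apply Lemma A.1, writing $\mu^2=e^{-c\sqrt{\log N}}\ge k^{-1/2}$. We get
$$\begin{aligned}
\alpha_s&\lesssim\omega^s\alpha_0+k^{11}+\sum_{i<s}\omega^{s-i}(\mu^2\alpha_i+\beta_i),\\
\beta_s&\lesssim\omega^s\alpha_0+k^{11}+\sum_{i<s}\omega^{s-i}(\mu^2\alpha_i+\mu^2\beta_i).
\end{aligned}$$
The gain in the second line comes from the bound on $1_SWA^i1_{S'}$. Thus $x_s=\alpha_s+\beta_s/\mu$ satisfies
$$x_s\lesssim\mu^{-1}(\omega^s\alpha_0+k^{11})+\mu\sum_{i<s}\omega^{s-i}x_i .$$
Since $\mu$ is smaller than every negative power of $\log N$, induction gives $x_s\lesssim\mu^{-1}(\omega^{s/2}\alpha_0+k^{11})$. Finally $\alpha_0\le C\sqrt R$ and $\mu^{-1}=N^{o(1)}$, so $\alpha_L\le k^{12}$. ∎

**Proposition C.3 (Few exceptions).** *After removing measure at most $8R_0\lambda^{-k}|J|$ from $\Theta_t\cap J$, all remaining quadruples are typical at time $t$.*

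*Proof.* Take any $R_0$ mutually unrelated quadruples, and let $W=\Gamma+D$ for a procedure that treats all their pairs. Apply Proposition C.2 to the first pairs and to the second pairs, at times $t-L,\dots,t$. Summing over all vectors $y$ in the definition of typicality,
$$\sum_y\|Dy\|_N^2\le2(L+1)\cdot4B\cdot k^{24}\le k^{26}.$$
For at least one quadruple, all its vectors therefore satisfy $\|Dy\|_N\le k^{-37}$. By (G1), that quadruple is typical.

A maximal collection of mutually unrelated atypical quadruples thus has fewer than $R_0$ members. Remove the $\lambda^{-k}|J|$-neighbourhoods of their points. By maximality, no atypical quadruple remains. ∎

*Proof of Theorem 3.1.* The construction continues for all $t$. The intervals discarded during refinement are disjoint, and at least half of each was already lost to exclusion. Hence
$$|[0,1]\setminus\Theta_t|\le24\,tR_0\lambda^{-k}.\tag{8}$$
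This is at most $\lambda^{-k/2}$ for $t\le2T$. For $\theta\in\Theta_{\lfloor2T\rfloor}$, assertion 1 follows from typicality, the initial event and Lemma B.1(a). Assertion 2 is Lemma B.1(b) for the pair $(\theta,\theta)$, since $\tilde O(\varepsilon)\le N^{-1/100}$. The total failure probability is $\lambda^{-k/2}+O(e^{-\sqrt N})\le1/T$. ∎

## D Proof of Theorem 4.1

We show that the residuals $\rho(z_t)$ are white across neurons and across time. This requires almost $N$ trajectories from one family, a number that we reach in finitely many stages. Fix an integer $\ell$, and put $p=k^{-5}$ and $\tau=k^{-7}$.

### D.1 One more property of the weights

Consider a procedure from Lemma B.2 with $n\le p^2N$ queries, and mark $\ell$ positions within a block. In block $a$, let $y_1,\dots,y_\ell$ be the marked queries and set
$$\mathbf r^a=(\rho(Wy_i))_{i\le\ell}\in\mathbb R^{\ell N}.$$
Let $\Pi_a$ project onto the directions $e_i$ of the earlier blocks, and let $M_a$ project onto the span of $\mathbf r^1,\dots,\mathbf r^{a-1}$. Call the block *fresh* if $\|\Pi_ay_i\|_N^2\le2p$ for all $i$, and the matrix $(\langle y_i,y_{i'}\rangle)$ is entrywise within $p$ of $I_\ell$.

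**Lemma D.1.** *With probability $1-o(1)$, for every such procedure and marking, all but $k^{16}$ of the fresh blocks satisfy*
$$\|M_a\mathbf r^a\|\le(\kappa_*+o(1))\sqrt a+C\sqrt N\Big(\tau+\sum_i\|D\Pi_ay_i\|_N\Big).$$

*Proof.* Let $b_i$ be $W\Pi_ay_i$ with its entries clipped at $\pm\sqrt{2p}\log N$. By (G2), clipping changes this vector by at most $\tilde O(p^{3/2})+\|D\Pi_ay_i\|_N$ in $\|\cdot\|_N$, and $\tilde O(p^{3/2})\le\tau$. It therefore suffices to bound $M_a(\rho(b_i+G^ac_i))_i$. Here $G^a$ consists of the columns of (2) from block $a$, and the coefficient vectors $c_i$ have Gram matrix $I_\ell+O(p)$.

Condition on the earlier blocks. Then $M_a$ is fixed and $G^a$ is standard Gaussian. On $\{\|W\|\le3\}$, we may restrict $(c_i)$ and $(b_i)$ to fine nets of sizes $N^{Ck}$ and $N^{Cn}$, which are determined by the earlier blocks.

For fixed $(c_i)$, the vector $(\rho(G^ac_i))_i$ is centred and $C$-Lipschitz in $G^a$. Its covariance is at most $(\kappa_*^2+o(1))I$. So its image under $M_a$ has norm at most $(\kappa_*+o(1))\sqrt a+\tau\sqrt N$ outside probability $e^{-c\tau^2N}$. This survives the union bound over $(c_i)$.

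For fixed $(c_i,b_i)$, the differences $\rho(b_i+G^ac_i)-\rho(G^ac_i)$ are independent across neurons, with entries $O(\sqrt p\log N)$. Their means are $\tilde O(p^{3/2})$. Indeed, for $v=1+O(p)$, the function $b\mapsto\mathbf E\rho(b+\sqrt v\xi)$ is odd with derivative $O(p)$ at zero. By Hoeffding's inequality, the centred difference has a component above $\tau\sqrt N$ in a fixed direction with probability at most $\exp(-ck^{-9}N/\log^2N)$. This beats the size $\exp(Ck^{-10}N\log N)$ of the nets for $(c_i,b_i)$ and for the unit sphere in the range of $M_a$.

Each block thus fails with conditional probability at most $e^{-c\tau^2N}$. The probability of $k^{16}$ failures is at most $2^Ne^{-ck^2N}$, which allows a union bound over all procedures and markings. ∎

We work on this event for our fixed $\ell$ and for $\ell=1$.

### D.2 Second moments within a family

Fix $t\ge5k$ and a family $J$. We say that $h_s$ is *$(m,\phi)$-spread* if, for every projection $P$ of rank at most $m$,
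$$\big|\{\theta\in\Theta_t\cap J:\|Ph_s\|_N^2>p\}\big|\le\phi|J| .$$

**Lemma D.2.** *Let $t_0+3k+\ell\le s\le t$, $k^{60}\le m\le p^2N/k$ and $\phi\ge\lambda^{-k}$. Suppose $h_{s-1},\dots,h_{s-\ell}$ are $(m,\phi)$-spread. Let $\mathcal A\subset\Theta_t\cap J$ have measure at least $N^3\phi|J|$, and let $\Sigma$ be the second-moment matrix of $\mathbf r=(\rho(z_{s-i}))_{0\le i<\ell}$ for $\theta$ uniform on $\mathcal A$. Put $R=\lfloor m/10k\rfloor$. For $1\le H\le N$ and fixed $\iota\in(0,1/2]$,*
$$X:=\operatorname{tr}[\Sigma\min(\Sigma,H)]\le(1+C\iota)\Big(\ell\kappa_*^2N+\frac{RH}\iota\Big)\Big(\kappa_*^2+C_\iota\frac{\tau^2N}R\Big).\tag{9}$$

*Proof.* Sample $\theta_1,\dots,\theta_R$ independently from $\mathcal A$. Apply Lemma B.2 to the pairs $(\theta_a,\theta_a)$, marking $h_{s-1},\dots,h_{s-\ell}$. The projections $\Pi_a$ and $M_a$ depend only on the earlier samples, and $\Pi_a$ has rank at most $m$. Outside probability $O(1/N)$, the samples are therefore unrelated, and by Lemma B.1(a) all blocks are fresh.

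Proposition C.2, applied to groups of at most $R_0$ samples, gives
$$\sum_a\|Dy_i^a\|_N^2\le4Bk^{24}\lceil R/R_0\rceil .$$
The vectors $(1-\Pi_a)y_i^a$ are orthogonal for different $a$, so $\sum_a\|D(1-\Pi_a)y_i^a\|_N^2\le CB$. Both bounds, and the number $k^{16}$, are at most $R\tau^2$. Lemma D.1 yields
$$U:=\sum_a\mathbf E\|M_a\mathbf r^a\|^2\le(1+\iota)\kappa_*^2R^2/2+C_\iota R\tau^2N.\tag{10}$$

For a lower bound, put $\Sigma_H=\min(\Sigma,H)$. Typicality gives $\|\mathbf r\|^2=(1+o(1))\ell\kappa_*^2N$ uniformly on $\mathcal A$; call its supremum $\varpi$. Expanding $M_a$ in the Gram–Schmidt basis of the $\mathbf r^b$, we get
$$\begin{aligned}
\mathbf E\|M_a\mathbf r^a\|^2\ge\mathbf E\operatorname{tr}M_a\Sigma_H&\ge\frac1\varpi\sum_{b<a}\mathbf E\big\|\Sigma_H^{1/2}(1-M_b)\mathbf r^b\big\|^2\\
&\ge\frac1\varpi\sum_{b<a}\Big[(1-\iota)X-\frac H\iota\mathbf E\|M_b\mathbf r^b\|^2\Big].
\end{aligned}$$
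Summing over $a$ gives $(1-\iota)\binom R2X\le(\varpi+RH/\iota)U$. Combine this with (10). ∎

**Lemma D.3.** *Uniformly over $t\ge5k$ and families $J$ with $|\Theta_t\cap J|\ge|J|/2$, the second-moment matrix of $(\rho(z_{t-i}))_{0\le i<\ell}$ on $\Theta_t\cap J$ satisfies $\|\Sigma-\kappa_*^2I\|_1=o(N)$.*

*Proof.* *First stage.* For $R_0$ unrelated points and $P$ of rank at most $k^{60}$, Proposition C.2 gives $\sum_a\|Ph_s^a\|_N^2\le k^{84}<R_0p$. The maximality argument of Proposition C.3 shows that $h_s$ is $(k^{60},2R_0\lambda^{-k})$-spread for $t_0+3k\le s\le t$.

*Increasing the dimension.* Suppose $h_s$ is $(m,\phi)$-spread for $s_0\le s\le t$, and let $m'=\min(km,p^2N/k)$. Apply (9) with $\ell=1$, $H=N/R$ and $\iota=1/2$ to get $X\le CN(1+\tau^2N/R)$. Split the eigenvalues of $\Sigma$ at $H$. For $P$ of rank at most $m'$,
$$\frac{\operatorname{tr}P\Sigma}N\le\frac{X/H+\sqrt{m'X}}N\le C\Big(\frac RN+\tau^2+\sqrt{\frac{m'}N+\frac{\tau^2m'}R}\Big)\le\frac{Cp}{\sqrt k}.$$
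This holds for every admissible $\mathcal A$. For $s>s_0$, the part of $\Theta_t\cap J$ on which $\|P\rho(z_s)\|_N^2>pk^{-1/4}$ must therefore have measure below $N^3\phi|J|$.

Now expand
$$h_s=\sum_{i<L}A^i\rho(z_{s-i})+A^Lh_{s-L}.$$
Apply the preceding bound to the projection onto the range of $(A^i)^\top P$, and use Lemma A.1. It follows that $h_s$ is $(m',LN^3\phi)$-spread for $s_0+L\le s\le t$.

*Last stage.* After at most $1000$ stages we reach $m=p^2N/k$, with $\phi\le N^C\lambda^{-k}$, at all times from $t-\ell$ to $t$. Apply (9) with $\mathcal A=\Theta_t\cap J$ and $H=k$. Now $\tau^2N/R=O(k^{-2})$ and $RH=o(N)$. Since $\iota$ is arbitrary,
$$X\le(1+o(1))\ell N\kappa_*^4,\qquad\text{while}\qquad\operatorname{tr}\Sigma=(1+o(1))\ell N\kappa_*^2 .$$
The eigenvalues above $H$ sum to at most $X/H=o(N)$. Since $\operatorname{tr}\Sigma_H^2\le X$, we obtain $\operatorname{tr}(\Sigma_H-\kappa_*^2I)^2=o(N)$. Cauchy–Schwarz finishes the proof. ∎

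### D.3 Conclusion of the proof

By Lemma A.1,
$$\Big\|h_t-\sum_{i<\ell}A^i\rho(z_{t-i})\Big\|_N\le C\omega^\ell .$$
Expand $h_{t-l}$ in the same way, with $\ell-l$ terms. Apply Lemma D.3, letting $N\to\infty$ and then $\ell\to\infty$. Uniformly over the families in that lemma, the mean of $h_th_{t-l}^\top$ on $\Theta_t\cap J$ is
$$\kappa_*^2\sum_{i\ge0}A^{i+l}(A^i)^\top=A^l\Omega^{\rm lin},$$
up to $o(N)$ in trace norm.

For fixed $(W,\zeta,\zeta')$, let $\mathcal F_t$ be the $\sigma$-field on $[0,1]$ generated by the families up to time $t$. By (8) and the boundedness of $\sigma$, the other families and the removed points are negligible. Hence, with probability $1-o(1)$,
$$\max_{5k\le t\le T}\mathbf E_\theta\big\|\mathbf E_\theta[h_th_{t-l}^\top\mid\mathcal F_t]-A^l\Omega^{\rm lin}\big\|_1=o(N).\tag{11}$$
By Markov's inequality, the exceptional event has conditional probability $o(1)$ given $W$, in probability. Averaging (11) over $\zeta,\zeta'$ proves the first assertion.

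For the second assertion, note that a family at time $t+5k$ lies inside the standard intervals of all times up to $t$. So $h_t$ and $h_{t-l}$ vary on it by $O(1)$ in Euclidean norm. We may therefore replace $h_th_{t-l}^\top$ by its conditional mean given $\mathcal F_{t+5k}$, at an expected cost of $o(N)$ in trace norm. The matrices
$$Z_t=\mathbf E_\theta[h_th_{t-l}^\top\mid\mathcal F_{t+5k}]-\mathbf E_\theta[h_th_{t-l}^\top\mid\mathcal F_t]$$
have Frobenius norm $O(N)$. They are orthogonal in $L^2(d\theta)$ when their indices differ by at least $5k$. Thus
$$\mathbf E_\theta\Big\|\frac1n\sum_{t=5k}^nZ_t\Big\|_1\le\sqrt N\cdot CN\sqrt{k/n}=o(N)$$
for $n\ge N^{11/10}$. The first $5k$ times contribute $o(N)$. Together with (11), this proves the second assertion. ∎
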